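# Inference from the Markov Condition Is Undecidable in Credal Polytrees with One Extensive Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint credal sets that *realize* a credal network. These are the closed convex sets that reproduce the local sets exactly and satisfy the Markov condition, with conditional strong independence imposed at each value of the conditioning variables, as Rocha and Cozman define it. Local sets are rational polytopes of positive tables. If they are all separately specified, there is a largest realization, and inference is a linear program of polynomial size on any fixed graph. With a single extensively specified set, the existence of a realization becomes undecidable. This happens on a fixed polytree with six nodes, where a binary leaf carries an extensive set with two vertices and the numbers of values of three other variables are part of the input. The lower probabilities over all realizations of such networks are exactly the left-r.e. numbers in $(0,1)$, and no algorithm approximates them within any fixed error below $1/2$. These results concern realizations; the usual strong extension remains computable.

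## 1 INTRODUCTION

A credal network makes two kinds of statement about a convex set of joint distributions. Its local sets say which conditional tables occur, and its graph says which variables are independent. Our goal is to determine what can be computed from these statements.

Rocha and Cozman [15] distinguish *separately specified* local sets, in which the rows of a table vary freely, from *extensive* ones, in which the rows are linked. They observe that multiplying the local sets and taking the convex hull can create tables outside a given extensive set. The resulting *strong extension* then fails to reproduce the network from which it was built. They go on to develop algorithms for the separately specified case, leaving two questions. Does any joint credal set agree with a given extensive network? If so, which probability bounds follow?

We show that no algorithm answers either question under their definition of conditional strong independence, even for the polytree
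$$U\to A\to S\leftarrow B\leftarrow V,\qquad S\to T, \tag{1}$$
when only $T$ is extensively specified. Every variable has a given finite set of values, and every number in the specification is a positive rational.

Section 2 fixes the notion of independence. Section 3 defines realizations and solves the separately specified case, where inference on the graph (1) takes polynomial time. Section 4 reviews earlier work. In Section 5 we show that the bounds implied by a network can be approached by a recursively enumerable (r.e.) list of inequalities. Section 6 contains the main result, which includes a converse: every compact convex set cut out by such a list is the set of possible marginals of a network on (1), provided it lies in the open simplex and contains a rational point.

Separate specification has been valued for easing elicitation and speeding up inference. Our results show that it also keeps the consequences of the Markov condition computable.

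## 2 CONVEXITY AND CONDITIONAL INDEPENDENCE

All variables have finitely many values. A *credal set* $K$ is a nonempty closed convex set of distributions. When its members are positive, we write
$$K(X|z)=\{p(X|Z=z):p\in K\},\qquad L_K(X|Z)=\{p(X|Z):p\in K\}.$$
The first set consists of single rows, and is compact and convex. The second consists of whole tables.

**Definition 1** ([15, Definition 1]) *$X$ and $Y$ are strongly independent given $Z$ in $K$ if, for each value $z$, every extreme point of $K(X,Y|z)$ factorizes.*

A compact convex set in finite dimension is the convex hull of its extreme points. So the definition says that, for all $p\in K$ and all $z$,
$$p(X,Y|z)=\sum_q\lambda_q\,q(X|z)\,q(Y|z), \tag{2}$$
where the sum is a finite convex combination over distributions $q\in K$ that factorize at $z$. Conditioning a mixture gives a mixture of conditionals. Hence, if $K$ is the convex hull of a compact set of generators, it suffices to check (2) for the generators.

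The distributions $q$ in (2) belong to $K$, so they must obey every other constraint on $K$. In particular, they may require decompositions of their own. Our construction makes this process continue forever.

We also use a form of the familiar conflict between convexity and stochastic independence [7], which is the effect behind Example 1 of [15].

**Proposition 1** *Let $K$ be a credal set of positive distributions and $\mathcal S$ a set of values of a variable $S$. Suppose each $p\in K$ has a number $\tau_p$ such that $p(T=1|s)=\tau_p$ for all $s\in\mathcal S$. If $\tau_p$ is not constant on $K$, then $p(s)/p(s')$ is constant on $K$ for all $s,s'\in\mathcal S$.*

*Proof.* Suppose $\tau_p\ne\tau_q$. Under $(p+q)/2\in K$, the probability of $T=1$ given $s$ is
$$\frac{p(s)\tau_p+q(s)\tau_q}{p(s)+q(s)}.$$
This is a strictly monotone function of $p(s)/q(s)$, and it is the same for all $s\in\mathcal S$. So $p$ and $q$ are proportional on $\mathcal S$. If $\tau_p=\tau_q$, compare both with a member of $K$ that has a different value. QED

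## 3 REALIZATIONS OF CREDAL NETWORKS

A *network* is a directed acyclic graph on variables $X_1,\dots,X_n$, each with at least two values, together with polytopes $L_i$ of tables $p(X_i|\Pi_i)$. Here $\Pi_i$ denotes the parents of $X_i$. We write $N_i$ for its other nondescendants. Throughout the paper, the vertices of $L_i$ have positive rational entries.

A node is *separately specified* if $L_i$ consists of all tables whose row $\pi$ lies in a polytope $K_i(\pi)$, for every $\pi$. The input then lists the vertices of each $K_i(\pi)$. For an *extensive* node it lists the vertices of $L_i$. A node is *precise* if $L_i$ is a singleton.

**Definition 2** *A realization of a network is a credal set $K$ of positive joint distributions such that, for each $i$:*

1. *$L_K(X_i|\Pi_i)=L_i$;*
2. *$X_i$ and $N_i$ are strongly independent given $\Pi_i$ (the Markov condition).*

The *range* of values $1,\dots,r$ of a variable $X$ is the set of vectors $(p(X=1),\dots,p(X=r))$, with $p$ in some realization. The *lower probability* of an event is the infimum of its probability over the same distributions. It is the best lower bound that the network implies.

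The strong extension is the convex hull of all products $\prod_i p(X_i|\Pi_i)$ with factors in the sets $L_i$. For a separately specified network it is a realization, but it need not be the largest one.

**Example 1** Take binary variables with arcs $U\to A$ and $V\to B$. Let $U,V$ be uniform, and let each of $P(A=1|u)$ and $P(B=1|v)$ range over $[0.1,0.9]$. Define $p^*$ as follows. Given $u,v$, draw a uniform bit $a'$ and put $b'=a'\oplus uv$. Obtain $A,B$ by flipping $a',b'$ independently with probability $0.1$.

For fixed $u$ and $a'$, the bit $b'$ is a function of $v$. Hence $p^*(A,V,B|u)$ is the average of two factorizing conditionals of members of the strong extension. The same holds with the two sides exchanged. Also, under $p^*$ the variable $U$ is independent of $(V,B)$, the variable $V$ is independent of $(U,A)$, and all local tables are uniform. So the convex hull of $p^*$ and the strong extension is a realization.

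The event $A\oplus B=UV$ has probability $0.82$ under $p^*$. Functions $a'(u)$ and $b'(v)$ satisfy at most three of the four equations $a'(u)\oplus b'(v)=uv$. In the strong extension the event therefore has probability at most $\frac34(0.82)+\frac14(0.18)=0.66$.

This example is a noisy version of the Popescu–Rohrlich box [14]. Despite such additional distributions, the separately specified case has a finite description.

**Theorem 1** *In a separately specified network, the union of all realizations is a realization and is a polytope with rational vertices. Its lower probabilities, with or without evidence, can be computed in time $\ell^{O(n)}$, where $\ell$ is the input length.*

Appendix A gives the proof.

## 4 EXISTING RESULTS

Complexity results for strong independence have concerned the strong extension. Inference there is $\mathrm{NP}^{\mathrm{PP}}$-complete in general [4] and NP-hard in trees with ternary variables [11]; see [12] for a survey. Under that semantics, extensive networks can be rewritten as separately specified networks with additional nodes [1]. Theorems 1 and 3 show that no such rewriting preserves inferences over realizations.

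The strong extension is often described as the largest credal set that satisfies the Markov condition [3, 16]. The argument in [3] treats conditional independence as a property of the extreme points of the *joint* set. Example 1 shows that the description fails under Definition 1. Other definitions of conditional strong independence appear in [13, 15]. Our results on networks are for Definition 1 only.

De Campos and Cozman [5] encode judgements of epistemic independence through auxiliary copies of the unknown distribution. The linear program in Theorem 1 uses copies in a similar way.

Several related problems are known to be undecidable. Probabilistic planning is undecidable over an unbounded horizon [9]. Implication between conditional independence statements is undecidable when the numbers of values are not given [8]. Closest in spirit is Massar's result [10] on the consistency of generalized probabilistic theories with discrete-time dynamics or translation-invariant entangled resources, where finite data generate matrix products of arbitrary length. We also generate such products, but from a static model with six variables and given sets of values. Evaluating Diophantine polynomials by matrix products, as we do in Proposition 2, is a known device [2].

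## 5 EFFECTIVE CONVEX SETS

Call a compact convex set $C\subset\mathbb R^r$ *effective* if it is the solution set of an r.e. list of inequalities $h_0+\sum_l h_lx_l\ge0$ with integer coefficients. A real number is *left-r.e.* if it is the supremum of an r.e. set of rationals. Such numbers need not be computable.

**Theorem 2** *The set of networks that have no realization is r.e. The closed convex hull of every range is effective.*

The proof, by compactness, is in Appendix A.

For the converse we describe effective sets by affine maps. Let
$$O_r=\Big\{x\in\mathbb R^r:\ x_l>0\text{ for all }l,\ \sum_lx_l<1\Big\}.$$
A *description* of an effective set $C\subset O_r$ consists of a machine that lists its inequalities and a nonempty rational polytope $\Omega_0$ with $C\subseteq\Omega_0\subset O_r$. Every effective $C\subset O_r$ has one.

Given a polytope $\Omega$ and affine maps $M_1,\dots,M_m$, let $\Omega^*$ be the set of points of $\Omega$ whose images under all finite compositions of the maps lie in $\Omega$. This set is compact and convex. It is the largest subset of $\Omega$ that every $M_k$ maps into itself.

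**Proposition 2** *From a description of $C$ one can compute a nonempty rational polytope $\Omega$ and rational affine maps $M_1,\dots,M_m$, with $m\ge2$, such that*
$$\operatorname{pr}\Omega=\Omega_0,\qquad \operatorname{pr}\circ M_k=\operatorname{pr}\ \text{ for all }k,\qquad \operatorname{pr}\Omega^*=C,$$
*where $\operatorname{pr}$ is the projection on the first $r$ coordinates.*

*Proof.* We use the Davis–Putnam–Robinson–Matiyasevich theorem [6]. From a machine enumerating a set of tuples of natural numbers, one can compute an integer polynomial $\Delta$ such that a tuple $e$ is in the set exactly when $\Delta(e,z)=0$ for some tuple $z$ of natural numbers.

Apply this to the pairs $a,a'\in\mathbb N^{r+1}$ for which $h=a-a'$ is listed. Write $w=(a,a',z)\in\mathbb N^s$ and define
$$Q_x(w)=h_0+\sum_{l=1}^rh_lx_l+\Delta(w)^2\sum_{l=0}^r(a_l+a'_l).$$
For $x\in\Omega_0$, this number is nonnegative whenever $\Delta(w)\ne0$. Hence a point $x\in\Omega_0$ lies in $C$ exactly when $Q_x\ge0$ on $\mathbb N^s$.

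The polynomial $Q_x$ depends affinely on $x$. Consider the space of polynomials in $w$ of degree at most $2\deg\Delta+1$, normed by the largest absolute coefficient. Let $\Phi_k$ be the linear operator that replaces $w_k$ by $w_k+1$. Choose a rational $\gamma>0$ with $\gamma\|\Phi_k\|\le1$ for all $k$ and $\gamma\|Q_x\|\le1$ for all $x\in\Omega_0$. Put $m=s+1$ and
$$\Omega=\{(x,f):x\in\Omega_0,\ \|f\|\le1,\ f(0)\ge0\},$$
$$M_k(x,f)=(x,\gamma\Phi_kf)\quad(k\le s),\qquad M_m(x,f)=(x,\gamma Q_x).$$

If $(x,f)\in\Omega^*$, apply $M_m$ and then apply each $M_k$ exactly $w_k$ times. The result lies in $\Omega$, so $Q_x(w)\ge0$. As $w$ is arbitrary, $x\in C$.

Conversely, consider the pairs $(x,f)$ with $x\in C$, $\|f\|\le1$ and $f\ge0$ on $\mathbb N^s$. They form a subset of $\Omega$ that every $M_k$ preserves. This subset contains $(x,0)$ for every $x\in C$. QED

From now on, $\mathcal D$ is the set of vertices of $\Omega$, and $[m]=\{1,\dots,m\}$. We store a point of $\Omega$ as the mean of a distribution on $\mathcal D$.

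The next result shows the basic mechanism outside the setting of networks. It uses only unconditional strong independence, and it allows zero probabilities.

**Proposition 3** *For every effective $C\subset O_r$ there are finitely many rational linear assessments, two unconditional judgements of strong independence, and a random vector whose expectations, over all credal sets satisfying the assessments and judgements, form exactly $C$.*

*Proof.* Take variables $\Theta\in\{0,1\}$, $X_t\in[m]$ and $Y_t=(J_t,D_t)\in[m]\times\mathcal D$, for $t=0,1$. Judge $X_t$ and $Y_t$ strongly independent. For all $t,k$, assess $P(X_t=J_t)=1$ and
$$P(\Theta=t,X_{1-t}=k)=\tfrac1mP(\Theta=t),$$
$$E[\mathbf 1_{\Theta=t,\,X_{1-t}=k}\,D_{1-t}]=\tfrac1mE[\mathbf 1_{\Theta=t}\,M_kD_t].$$

Suppose $K$ satisfies these requirements. Let $Z\subseteq\Omega$ be the convex hull of all $E_p[D_t]$, with $p\in K$ and $t=0,1$. If $p(X_t,Y_t)$ factorizes, then $X_t$ is constant, and so $\Theta=t$ almost surely. By (2), such $p$ suffice to generate $Z$. For them,
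$$M_kE_p[D_t]=E_p[D_{1-t}\mid X_{1-t}=k].$$
The right side lies in $Z$, by (2) applied to the other judgement. Hence $Z\subseteq\Omega^*$.

Conversely, take all distributions that satisfy the assessments and have, for some $t$, $\Theta=t$, $X_t$ constant and $E[D_t]\in\Omega^*$. Conditioning the $(X_{1-t},Y_{1-t})$-marginal of one of them on $X_{1-t}=k$ gives the marginal of another. So their convex hull satisfies both judgements whenever $\Omega^*$ is nonempty. The required random vector is $\operatorname{pr}D_0$. QED

## 6 POLYTREES WITH ONE EXTENSIVE SET

In a network we cannot choose the judgements or the assessments freely. The graph dictates the former, and the latter must be local. We first reproduce the mechanism of Proposition 3 with the decompositions that the Markov condition supplies at $A$ and $B$ in (1). We then enforce the necessary equations through $S$ and $T$.

### 6.1 BOXES

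Fix $\Omega$ and $M_1,\dots,M_m$ from Proposition 2. Consider six *registers*: $F_0,R_0,R_2$ on the left and $F_1,R_1,R_3$ on the right. Later, $U$ will select a left register and $A$ will report its content. The variables $V,B$ will do the same on the right.

The index $t$ ranges over $\mathbb Z_8$. We write $F_t$ for $F_{t\bmod2}$ and $R_t$ for $R_{t\bmod4}$. Thus the registers opposite to $F_t$ and $R_t$ are $F_{t+1}$, $R_{t-1}$ and $R_{t+1}$.

Each register holds a symbol from an alphabet $\Sigma$ consisting of:

- *link symbols* $\langle t,j,k\rangle$, with $j,k\in[m]$;
- *data symbols* $[t,j,d]$, with $j\in[m]$ and $d\in\mathcal D$;
- two further symbols, $\dagger$ and $\bot$.

We call $t$ the *stamp* of the symbol and use $*$ as a wildcard. When a register $F$ holds a data symbol, $\bar F$ denotes its vector $d$.

A *box* $\beta$ assigns a distribution on $\Sigma\times\Sigma$ to each of the nine pairs of opposite registers, so that each register has the same marginal in its three pairs. These are the non-signalling boxes of [14]. The *view* of a register is the triple of distributions that involve it. A view *factorizes* if all three distributions do.

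**Definition 3** *A set $\mathcal B$ of boxes is self-decomposing if, for every $\beta\in\mathcal B$ and every register $\rho$, the view of $\rho$ in $\beta$ is a convex combination of factorizing views of $\rho$ in boxes of $\mathcal B$.*

Define the events
$$G_{t,i,j}=\{F_t=[t,i,*],\ F_{t+1}=[t+1,j,*]\},\qquad G_t=\bigcup_{i,j}G_{t,i,j}.$$
The events $G_{t,i,j}$ are pairwise disjoint, and all concern the pair $(F_0,F_1)$.

**Definition 4** *A box is lawful if the following hold for all $t,i,j,k$, all $k'\ne k$, and all $\sigma=[t+1,j,d]$:*
$$E_\beta\big[\mathbf 1_{G_{t,i,j}}(\bar F_{t+1}-M_j\bar F_t)\big]=0, \tag{3}$$
$$\begin{aligned}\beta(R_t=\langle t,j,k\rangle,F_{t+1}=\sigma)={}&\tfrac1m\,\beta(F_t=[t,*,*],F_{t+1}=\sigma)\\&+\beta(F_{t+2}=[t+2,k,*],F_{t+1}=\sigma),\end{aligned} \tag{4}$$
$$\beta(R_t=\langle t,*,k\rangle,R_{t+1}=\langle t+1,k',*\rangle)=0, \tag{5}$$
$$\beta(F_t=[t,*,*],R_{t+1}=\langle t+1,*,*\rangle)=\beta(G_t)+\beta(F_t=[t,*,*],F_{t+1}=\dagger). \tag{6}$$

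These are finitely many homogeneous rational linear equations in the entries of $\beta$. No entry involving $\bot$ occurs in them.

Equation (3) applies one of the maps. The other equations make $R_t$ and $R_{t+1}$ dependent whenever $G_t$ can occur. A decomposition must remove this dependence, and it can do so only by passing the stored vector to the next stamp.

**Proposition 4** *Let $\mathcal B$ be a self-decomposing set of lawful boxes. If $\beta\in\mathcal B$ and $\beta(G_{t,i,j})>0$, then $E_\beta[\bar F_{t+1}\mid G_{t,i,j}]\in\Omega^*$.*

*Proof.* Let $Z\subseteq\Omega$ be the convex hull of all these conditional means, over all $\beta\in\mathcal B$ and all $t,i,j$. Fix one of them, $z=E_\beta[\bar F_{t+1}\mid G_{t,i,j}]$, and fix $k\in[m]$. Since $M_k$ is affine, it suffices to prove $M_kz\in Z$.

Decompose the view of $F_t$. This writes $z$ as a convex combination of the same conditional means in boxes of $\mathcal B$ where $F_t$ and $F_{t+1}$ are independent. We may therefore assume that they are independent in $\beta$. Then $z$ is the mean of $\bar F_{t+1}$ given $F_{t+1}=[t+1,j,*]$.

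By independence, the right side of (4) equals $\alpha\,\beta(F_{t+1}=\sigma)$, where
$$\alpha=\tfrac1m\beta(F_t=[t,*,*])+\beta(F_{t+2}=[t+2,k,*])>0$$
does not depend on $d$. So the event
$$H=\{R_t=\langle t,j,k\rangle,\ F_{t+1}=[t+1,j,*]\}$$
has positive probability, and $E_\beta[\bar F_{t+1}\mid H]=z$.

Now decompose the view of $R_t$. This writes $z$ as a convex combination of vectors $z'=E_{\beta'}[\bar F_{t+1}\mid H]$. Here $\beta'\in\mathcal B$, $\beta'(H)>0$, and $R_t$ and $R_{t+1}$ are independent in $\beta'$.

We claim that $\beta'(G_t)=0$. Otherwise (6) gives some $l$ with $\beta'(R_{t+1}=\langle t+1,l,*\rangle)>0$, and (4) gives $\beta'(R_t=\langle t,*,l'\rangle)>0$ for every $l'$. Taking $l'\ne l$, independence contradicts (5).

The first term on the right of (4) therefore vanishes for $\beta'$. The equation becomes
$$\beta'(H,\ \bar F_{t+1}=d)=\beta'(G_{t+1,j,k},\ \bar F_{t+1}=d)\qquad\text{for all }d.$$
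Thus $\beta'(G_{t+1,j,k})>0$ and $z'=E_{\beta'}[\bar F_{t+1}\mid G_{t+1,j,k}]$. By (3),
$$M_kz'=E_{\beta'}[\bar F_{t+2}\mid G_{t+1,j,k}]\in Z.$$
Taking the convex combination gives $M_kz\in Z$. QED

We next exhibit a self-decomposing set that stores every point of $\Omega^*$. Any random filling of the six registers defines a box. Consider fillings of the form
$$\begin{gathered}R_s=\langle s,k_s,k_{s+1}\rangle\quad(s=t-2,\,t-1,\,t,\,t+1),\\ F_t=[t,k_{t-1},d],\qquad F_{t+1}=[t+1,k_t,d'].\end{gathered} \tag{7}$$
Let $\Gamma$ consist of the following boxes.

- *Active at $t$.* Fix $k_{t-2},k_{t-1},k_t$ and $y\in\Omega^*$. Fix distributions $\nu,\nu'$ on $\mathcal D$ with means $y$ and $M_{k_t}y$. Use (7), with $k_{t+1},k_{t+2}$ uniform, $d\sim\nu$ and $d'\sim\nu'$, all independent.
- *Retired at $t$.* Take any deterministic filling (7), and replace the contents of $F_{t+1}$ and $R_{t-1}$ by $\dagger$.
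- *Idle.* Take any deterministic filling in which all three registers on one side hold $\bot$.

**Proposition 5** *$\Gamma$ is a compact self-decomposing set of lawful boxes.*

*Proof.* Compactness follows from that of $\Omega^*$. In idle boxes, all terms of (3)–(6) vanish. We check each equation for the other boxes.

- *Equation (3).* The event $G_t$ occurs only in boxes active at $t$. There the equation holds by the choice of $\nu,\nu'$.
- *Equation (4).* All terms vanish unless $F_{t+1}$ has stamp $t+1$, which leaves three cases. In a box active at $t$, the left side equals the first term on the right, because $k_{t+1}$ is uniform and independent of $d'$; the second term is zero. In a box active at $t+1$, the left side equals the second term and the first is zero. In a box retired at $t+1$, both $R_t$ and $F_t$ hold $\dagger$, so all terms are zero.
- *Equation (5).* The link symbols in (7) carry four consecutive stamps modulo 8. Two of them with stamps $t,t+1$ are therefore neighbours in (7), and they share the letter $k_{t+1}$.
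- *Equation (6).* All terms vanish unless $F_t$ has stamp $t$. In boxes active or retired at $t$, both sides equal one. In boxes active at $t-1$, the registers $R_{t+1}$ and $F_{t+1}$ have stamps $t-3$ and $t-1$, so both sides are zero.

It remains to decompose the views. Those of deterministic boxes factorize. In a box active at $t$, the only dependent pair is $(R_t,R_{t+1})$, so only two views need attention.

The view of $R_{t+1}$ involves neither $F_{t+1}$ nor $R_{t-1}$. It is therefore a convex combination of views of boxes retired at $t$.

For the view of $R_t$, condition on $k_{t+1}=k$. Choose a distribution $\nu''$ on $\mathcal D$ with mean $M_kM_{k_t}y\in\Omega^*$. Consider the box active at $t+1$ with fixed letters $k_{t-1},k_t,k$ and distributions $\nu',\nu''$. By (7), its view of $R_t$ is exactly the conditioned view. That view factorizes because $R_t$ is constant. Averaging over $k$ gives the decomposition. QED

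### 6.2 FROM BOXES TO NETWORKS

Call a network *nearly separate* if it has the graph (1) and:

- $U,V$ are precise and ternary;
- $A,B,S$ are separately specified, with any finite numbers of values;
- $T$ is binary and has an extensive set with two vertices.

The following is our main result.

**Theorem 3**

*(a) Deciding whether a nearly separate network has a realization is co-r.e.-complete. In particular, it is undecidable.*

*(b) From a description of an effective set $C\subset O_r$ and a rational point $c\in C$, one can compute a realizable nearly separate network in which the range of the values $1,\dots,r$ of $S$ is exactly $C$.*

The proof is in Appendix A. The Markov condition makes the distributions $p(A,B|U,V)$ a noisy image of a self-decomposing set of boxes. Each equation in Definition 4 is represented by two values of $S$, which are equally probable exactly when the equation holds. The extensive set at $T$ enforces all these equalities through Proposition 1.

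The strong extension of this network ignores the restriction that $T$ places on its ancestors, and is not a realization.

**Corollary 1** *A number is the lower probability of a value of a variable in some realizable network if and only if it is left-r.e. and lies in $(0,1)$. Nearly separate networks attain all such numbers. For each rational $\epsilon\in(0,1/2)$, no algorithm distinguishes realizable nearly separate networks with $\underline P(S=1)=\epsilon$ from those with $\underline P(S=1)=1-\epsilon$.*

*Proof.* Lower probabilities are left-r.e. by Theorem 2. They lie in $(0,1)$ by the uniform positive bound established in its proof. Given a left-r.e. $\alpha\in(0,1)$, choose a rational $c\in(\alpha,1)$ and apply Theorem 3(b) to $C=[\alpha,c]$.

For the last claim, start with the inequalities of $[\epsilon,1-\epsilon]$, and add $x\ge1-\epsilon$ to the list if a given Turing machine halts. Apply Theorem 3(b) with $c=1-\epsilon$. QED

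Exact reproduction of the local sets serves only to enforce Definition 4. Marginal assessments can do the same job.

**Corollary 2** *In the network constructed for Theorem 3(b), delete $T$ and weaken the first condition of Definition 2 to $L_K(X_i|\Pi_i)\subseteq L_i$. One can prescribe rational marginal probabilities for some values of $S$ so that the range is still $C$.*

This is proved together with Theorem 3.

## 7 CONCLUSION

For convex joint credal sets and the conditional strong independence of Definition 1, we have shown that:

- separately specified networks have a largest realization, which can exceed the strong extension and is computable by linear programming;
- one extensive set with two vertices makes realizability undecidable on a fixed polytree;
- the lower probabilities of realizable networks are exactly the left-r.e. numbers in $(0,1)$.

Our networks have few nodes but many values. We do not know whether realizability is decidable for polytrees with only binary variables. It also remains to classify the graphs on which extensive specification is decidable.

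## A PROOFS OF THEOREMS

Throughout, $\delta>0$ is the least entry of a listed vertex of the network under discussion.

**Theorem 1** Call a set $W$ of nodes *ancestral* if it contains the parents of its members. For $i\in W$, let $W_i$ be $W$ with $i$ and its descendants removed. This is a smaller ancestral set, and it contains $\Pi_i$.

We define cones $\mathcal C_W$ of nonnegative functions of $X_W$ by recursion, starting from $\mathcal C_\emptyset=[0,\infty)$. A nonnegative $f$ belongs to $\mathcal C_W$ if, for every $i\in W$ and every value $\pi$ of $\Pi_i$, there are functions $f_v\in\mathcal C_{W_i}$, one for each vertex $v$ of $K_i(\pi)$, such that
$$f(X_i,X_{W_i})=\sum_v v(X_i)\,f_v(X_{W_i})\qquad\text{on }\{\Pi_i=\pi\}. \tag{8}$$
The left side denotes a marginal of $f$. Let $\mathcal C$ be the cone for the set of all nodes, and let $K^*$ consist of its members of total mass one. As a bounded projection of a rational polyhedron, $K^*$ is a rational polytope.

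*Every realization $K$ lies in $K^*$.* We show by induction on $|W|$ that $p(X_W)\in\mathcal C_W$ for all $p\in K$. Apply (2) to $p(X_i,N_i|\pi)$, and write each $q(X_i|\pi)$ as a convex combination $\sum_v\alpha_{q,v}v$. Then (8) holds with
$$f_v=\sum_q\lambda_q\,\alpha_{q,v}\,\frac{p(\pi)}{q(\pi)}\,q(X_{W_i}),$$
which lies in $\mathcal C_{W_i}$ by induction.

*Extension property.* Let $f\in\mathcal C_W$, let $j\notin W$ have all its parents in $W$, and let $g\in L_j$. We claim that $fg\in\mathcal C_{W\cup\{j\}}$. Use induction on $|W|$ and check (8) at each node $i$.

- If $i=j$, expand row $\pi$ of $g$ in vertices and use the corresponding multiples of $f$.
- If $j$ is a descendant of $i$, it is summed out in (8), and the functions $f_v$ for $f$ still work.
- Otherwise $\Pi_j\subseteq W_i$. Use the functions $f_vg$, which lie in $\mathcal C_{W_i\cup\{j\}}$ by induction.

*$K^*$ is a realization.* By (8), $f(X_i,X_{W_i})\ge\delta f(X_{W_i})$. The predecessors of $i$ in a topological order of $W$ lie in $W_i$. Summing out the other variables and proceeding along this order shows that every nonzero member of $\mathcal C_W$ is positive.

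Equation (8) also shows that $p(X_i|\pi)\in K_i(\pi)$ for all $p\in K^*$. By the extension property, $K^*$ contains every product of local tables. Hence $L_{K^*}(X_i|\Pi_i)=L_i$.

For the Markov condition, take $p\in K^*$ and the functions $f_v$ in (8). Normalize each nonzero $f_v$. Multiply it by a table for $X_i$ whose row $\pi$ is $v$, and then by arbitrary local tables for the descendants of $X_i$, in topological order. The result $q_v$ lies in $K^*$ and factorizes at $\pi$. By (8), $p(X_i,N_i|\pi)$ is a convex combination of the $q_v(X_i,N_i|\pi)$.

*Running time.* The recursion has depth at most $n$ and branching at most $\ell$. Each function in it has at most $\ell^n$ entries. The lower probability of $x_q$ given evidence $x_E$ is the minimum of $f(x_q,x_E)$ subject to $f\in\mathcal C$ and $f(x_E)=1$. This is a linear program of size $\ell^{O(n)}$. QED

**Theorem 2** Fix a network and a rational affine function $h$ of the joint distribution. We show that the statement

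> no realization has a member $p$ with $h(p)\le0$

is r.e., uniformly in the network and in $h$. Taking $h=0$ gives the first claim. For the second, list the integer inequalities $h\ge0$ on the coordinates of the range for which the statement holds. They cut out the closed convex hull of the range, because a point outside a compact convex set is strictly separated from it by a rational hyperplane.

By (2), every member of a realization satisfies $p(X_i|\Pi_i,N_i)\ge\delta$. The chain rule then bounds all its entries below by $\delta^n$. Let $\mathcal P$ be the compact set of distributions that satisfy this bound, and let $D$ be the number of joint configurations. Impose the following conditions on a sequence $p_1,p_2,\dots$ in $\mathcal P$.

1. $h(p_1)\le0$.
2. For each $j$, every distribution in the convex hull of $p_1,\dots,p_j$ has its tables in the sets $L_i$.
3. For each $i$ and each rational table in $L_i$, a term reserved for that table has it as its conditional $p(X_i|\Pi_i)$.
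4. For each $j,i,\pi$, there are $D$ reserved terms after $p_j$ whose conditionals on $(X_i,N_i)$ given $\pi$ factorize and have $p_j(X_i,N_i|\pi)$ in their convex hull.

Fix the reservations computably, so that $p_1$ is unreserved and no term is reserved twice.

If a realization has a member with $h\le0$, such a sequence can be chosen inside it, using (2) and Carathéodory's theorem.

Conversely, let $K$ be the closed convex hull of such a sequence. By condition 2 and continuity, $L_K(X_i|\Pi_i)\subseteq L_i$. The set $L_K(X_i|\Pi_i)$ is compact and, by condition 3, dense in $L_i$. So equality holds. The factorizing members of $K(X_i,N_i|\pi)$ form a compact set. By condition 4, its convex hull contains every $p_j(X_i,N_i|\pi)$, and therefore all of $K(X_i,N_i|\pi)$. Thus $K$ is a realization.

Each individual condition is closed, semialgebraic over the rationals, and involves finitely many terms. By compactness of $\mathcal P^{\mathbb N}$, the list is unsatisfiable exactly when some finite sublist is. Satisfiability of a finite sublist is decidable, because the first-order theory of the reals is decidable [17]. QED

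**Theorem 3** We prove (b) first. Take $\Omega$ and the maps from Proposition 2. Write the scalar equations of Definition 4 as $g_1(\beta)=\dots=g_J(\beta)=0$.

Define a function $\xi$ of the contents of $(F_0,F_1)$. On each event $G_t$ it equals $\operatorname{pr}\bar F_{t+1}$, and outside these events it equals $c$. Its values lie in $\Omega_0$. Put $x(\beta)=E_\beta[\xi]$.

*Step 1: the network.* The values of $U$ are $F_0,R_0,R_2$, and those of $V$ are $F_1,R_1,R_3$. Both have distribution $(1-2\varepsilon,\varepsilon,\varepsilon)$, for a small rational $\varepsilon>0$ chosen below.

The values of $A$ are the pairs $(u,\sigma)$, with $u$ a left register and $\sigma\in\Sigma$, and one extra value $\circ$. Define the values of $B$ in the same way on the right. On either side, let $\Lambda$ be the linear map that mixes a distribution with the uniform one, with weights $1-\varepsilon$ and $\varepsilon$. Its matrix is symmetric and invertible. The local set of $A$ given $u$ has as vertices the images under $\Lambda$ of the point masses at $(u,\sigma)$, for $\sigma\in\Sigma$. The local sets of $B$ are defined likewise.

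For a box $\beta$, regard its distribution $\beta_{uv}$ for the registers $u,v$ as a distribution on the pairs $((u,\sigma),(v,\sigma'))$. Put
$$p_\beta(u,v,a,b)=p(u)\,p(v)\,\big[(\Lambda\otimes\Lambda)\beta_{uv}\big](a,b). \tag{9}$$
Then $p_\beta(A,B)=(\Lambda\otimes\Lambda)\mu_\beta$, where $\mu_\beta=\sum_{u,v}p(u)p(v)\beta_{uv}$. The nine summands have disjoint supports, so $\beta$ is a rational linear function of $p_\beta(A,B)$. We can therefore compute rational-valued functions $\hat g_l$ such that
$$E_{p_\beta}[\hat g_l(A,B)]=g_l(\beta)\qquad\text{for every box }\beta.$$

We need a similar function for $x(\beta)$, with values in $O_r$. Let $\phi$ equal
$$c+\frac{\xi(\sigma,\sigma')-c}{(1-2\varepsilon)^2}$$
at $((F_0,\sigma),(F_1,\sigma'))$, and let it equal $c$ elsewhere. Its mean under $\mu_\beta$ is $x(\beta)$. Hence $\hat\phi=(\Lambda\otimes\Lambda)^{-1}\phi$ has mean $x(\beta)$ under $p_\beta$. As $\varepsilon\to0$, the function $\hat\phi$ converges to a function with values in $\Omega_0\subset O_r$. Starting from $1/4$, halve $\varepsilon$ until all values of $\hat\phi$ lie in $O_r$.

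The variable $S$ has the values $0,1,\dots,r$ and the *test values* $(l,+),(l,-)$, for $1\le l\le J$. Its table is precise:
$$p(S=i|a,b)=\hat\phi_i(a,b)\quad(1\le i\le r),\qquad p(S=(l,\pm)|a,b)=\eta\,\big(1\pm\theta\,\hat g_l(a,b)\big),$$
with the remaining mass on $0$. Choose rationals $\theta,\eta>0$ small enough that all entries are positive. Combined with (9), this table gives
$$p(S=i)=x_i(\beta),\qquad p(S=(l,\pm))=\eta\,\big(1\pm\theta g_l(\beta)\big). \tag{10}$$

Finally, the extensive set of $T$ contains one table for each $\tau\in[1/3,2/3]$. This table has $p(T=1|s)=\tau$ at every test value $s$, and $p(T=1|s)=1/2$ elsewhere. The set is a segment, so it has two vertices.

*Step 2: the range lies in $C$.* Let $K$ be a realization and let $p\in K$. Since $U$ is precise, its Markov condition gives $p(U,V,B)=p(U)p(V,B)$. Likewise $p(V,U,A)=p(V)p(U,A)$. Using these identities for all members of $K$, the decomposition (2) at $A$ becomes
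$$p(A,B|u,v)=\sum_q\lambda_q\,q(A|u)\,q(B|v)\qquad\text{for all }v. \tag{11}$$
The weights and the distributions $q\in K$ depend on $u$ but not on $v$. Each $q$ satisfies $q(A,B|u,v)=q(A|u)q(B|v)$ for all $v$.

The factors in (11) lie in the local sets. So $p(A,B|u,v)=(\Lambda\otimes\Lambda)\beta_{uv}$ for a unique distribution $\beta_{uv}$ on $\Sigma\times\Sigma$. The two identities above show that these distributions form a box $\beta$, and that $p(U,V,A,B)=p_\beta$. Let $\mathcal B$ be the set of boxes obtained from $K$. By (11) and its counterpart at $B$, the set $\mathcal B$ is self-decomposing.

The set $L_K(T|S)$ is the given segment, so Proposition 1 applies to the test values. By (10), each ratio $(1+\theta g_l(\beta))/(1-\theta g_l(\beta))$ is constant on $\mathcal B$. Hence each $g_l$ is constant on $\mathcal B$.

Every local table of $A$ is attained in $K$. So some box in $\mathcal B$ has $\bot$ in all left registers, and every $g_l$ vanishes on that box. Thus all boxes in $\mathcal B$ are lawful.

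By Proposition 4, $x(\beta)$ is a convex combination of $c$ and points of $\operatorname{pr}\Omega^*=C$. It therefore lies in $C$.

*Step 3: a realization that attains all of $C$.* For $\beta\in\Gamma$ and $\tau\in\{1/3,2/3\}$, multiply $p_\beta$ by the table of $S$ and by the table of $T$ with parameter $\tau$. Let $K$ be the convex hull of these generators. It is compact, and its members are positive.

We check the local sets. The precise nodes have the required tables. Since $p(U)$ is fixed, the table $p(A|U)$ is linear in $p$. It lies in the local set for each generator, and the idle boxes supply all vertices of that set. The same holds for $B$. By Proposition 5 and (10), every generator gives probability $\eta$ to every test value. A mixture of generators therefore has the same value of $p(T=1|s)$ at all test values, and every $\tau\in[1/3,2/3]$ occurs.

We check the Markov condition through (2). At $U$ and $V$, every generator factorizes, because the marginal of a register does not depend on the opposite register. At $S$ and $T$, every generator factorizes by construction. At $A$, the conditional $p_\beta(A,V,B|u)$ is a linear function of the view of register $u$, and it factorizes whenever that view does. Proposition 5 thus supplies the required decomposition. The node $B$ is symmetric.

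So $K$ is a realization. An active box built from $y\in\Omega^*$ has $x(\beta)=\operatorname{pr}M_{k_t}y=\operatorname{pr}y$. Hence every point of $C$ is attained, which proves (b).

For Corollary 2, prescribe probability $\eta$ for every test value. By (10), this gives lawfulness directly. The rest of Step 2 uses only that tables lie in the local sets. Summing out $T$ in Step 3 gives a credal set that meets the requirements and attains all of $C$.

*Step 4: realizability.* Now let $C$ be possibly empty, and let $c$ be any rational point of $\Omega_0$. We modify the network so that every realization must store a point of $\Omega^*$.

Add a pair of test values $(0,\pm)$ for the functional $g_0(\beta)=\sum_t\beta(G_t)$. Under every $p_\beta$, the configuration $(A,B)=(\circ,\circ)$ has the same probability $\omega=(\varepsilon/|A|)^2$, where $|A|$ is the number of values of $A$. At this configuration only, replace the precise row of $S$ by the segment of rows with
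$$p(S=(0,\pm)|\circ,\circ)=\eta\,\big(1\pm\theta(\hat g_0(\circ,\circ)-\kappa/\omega)\big),\qquad\kappa\in[0,1],$$
and all other entries unchanged. Take $\theta,\eta$ small enough to keep all entries positive. The node $S$ is still separately specified, and now
$$p(S=(0,\pm))=\eta\,\big(1\pm\theta(g_0(\beta)-\kappa)\big).$$

Suppose $K$ is a realization. As in Step 2, its boxes form a self-decomposing set of lawful boxes, and $g_0(\beta)-\kappa$ is constant on $K$. Both $\kappa=0$ and $\kappa=1$ are attained, and $g_0\ge0$. So some box has $g_0(\beta)>0$. Proposition 4 then gives $\Omega^*\ne\emptyset$, that is, $C\ne\emptyset$.

Conversely, suppose $C\ne\emptyset$, so that active boxes exist. Repeat Step 3, giving each generator the parameter $\kappa=g_0(\beta)$. This is $1$ for active boxes and $0$ for the others. All test values again have probability $\eta$. The convex set $K(S|\circ,\circ)$ contains both ends of the segment, and so equals it. The remaining checks are unchanged, and $K$ is a realization.

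Thus the modified network is realizable exactly when $C\ne\emptyset$. Given a Turing machine, list the inequalities of $\Omega_0=[1/3,2/3]$, and add $x\ge1$ if the machine halts. The resulting network is realizable exactly when the machine does not halt. Together with Theorem 2, this proves (a). QED

## References

[1] A. Antonucci and M. Zaffalon. Decision-theoretic specification of credal networks: a unified language for uncertain modeling with sets of Bayesian networks. *Int. J. Approximate Reasoning* 49, 2008.

[2] P. Bell, V. Halava, T. Harju, J. Karhumäki and I. Potapov. Matrix equations and Hilbert's tenth problem. *Int. J. Algebra and Computation* 18, 2008.

[3] F. G. Cozman. Separation properties of sets of probability measures. *UAI*, 2000. arXiv:1301.3845.

[4] C. P. de Campos and F. G. Cozman. The inferential complexity of Bayesian and credal networks. *IJCAI*, 2005.

[5] C. P. de Campos and F. G. Cozman. Computing lower and upper expectations under epistemic independence. *ISIPTA*, 2005.

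[6] M. Davis. Hilbert's tenth problem is unsolvable. *American Mathematical Monthly* 80, 1973.

[7] H. E. Kyburg and M. Pittarelli. Set-based Bayesianism. *IEEE Trans. Systems, Man, and Cybernetics A* 26, 1996.

[8] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Information Theory* 69, 2023.

[9] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.

[10] S. Massar. Undecidability of consistency of generalized probabilistic theories. arXiv:2603.07002, 2026.

[11] D. D. Mauá, C. P. de Campos, A. Benavoli and A. Antonucci. Probabilistic inference in credal networks: new complexity results. *J. Artificial Intelligence Research* 50, 2014.

[12] D. D. Mauá and F. G. Cozman. Thirty years of credal networks: specification, algorithms and complexity. *Int. J. Approximate Reasoning* 126, 2020.

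[13] S. Moral and A. Cano. Strong conditional independence for credal sets. *Annals of Mathematics and Artificial Intelligence* 35, 2002.

[14] S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Foundations of Physics* 24, 1994.

[15] J. C. F. da Rocha and F. G. Cozman. Inference with separately specified sets of probabilities in credal networks. *UAI*, 2002. arXiv:1301.0597.

[16] J. C. F. da Rocha, F. G. Cozman and C. P. de Campos. Inference in polytrees with sets of probabilities. *UAI*, 2003. arXiv:1212.2458.

[17] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
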